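# Optimal and Energy Detection of Arbitrary Signals in White Gaussian Noise: Sharp Bounds on the Asymptotic Relative Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy detector is compared with the optimal Bayesian detector of a random signal in white Gaussian noise through the ratio of their error exponents, the asymptotic relative efficiency (ARE). Sung, Tong and Poor stated that this ratio tends to one at high signal-to-noise ratio (SNR) for stationary Gaussian signals with bounded spectra. It is shown here that, for every finite-power signal whose optimal exponent $E$ is positive, the energy detector with its best threshold has ARE at least $1-\log(1+4E)/(4E)$. Neither Gaussianity nor stationarity is needed. The exact worst case is found for every $E$, and the ARE of this detector tends to one at high SNR for every such signal. For stationary Gaussian signals, flat band-limited spectra are least favorable at each $E$, and the ARE is at least $1-\log(1+8E)/(16E^2)$. Both bounds on the loss are asymptotically exact as $E\to\infty$. The exact rate of convergence in SNR is also found for stationary Gaussian signals. For the original threshold this requires only a nonzero absolutely continuous spectral part. For optimized energy and banded detectors, the spectrum is assumed to be bounded above and away from zero.

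**Keywords:** Energy detector, error exponent, asymptotic relative efficiency (ARE), least favorable signal

## 1. INTRODUCTION

We study the problem of deciding between two equally likely hypotheses,

$$
\begin{aligned}
H_0&:\ y_i=w_i,\\
H_1&:\ y_i=w_i+\sqrt\rho\,s_i,\qquad i=1,\dots,n.
\end{aligned}\tag{1}
$$

The noise samples $w_i$ are independent $\mathcal N(0,1)$ variables, and $\rho>0$ is the SNR. The vector $\mathbf s_n=(s_1,\dots,s_n)^T$ is independent of the noise and satisfies $\mathbb E\|\mathbf s_n\|^2\le n$. A *signal* means any sequence of laws for $\mathbf s_n$ that obeys this constraint and does not depend on $\rho$.

The optimal detector for (1) needs the whole law of the signal. The energy detector compares $\sum y_i^2$ with a threshold and needs only one accumulator. This makes it attractive in sensor networks and spectrum sensing, and raises the question of how many extra samples it costs.

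Poor and Chang [2] and Lim, Park and Sung [3] treated this question for weak signals, using Pitman's efficiency. Sung, Tong and Poor [1] used the ratio of Bayesian error exponents, which is meaningful at fixed SNR. Their *simple quadratic detector* is the energy detector whose threshold is optimal for a white Gaussian signal. Their Proposition 1 states that its ARE increases to one as $\rho\to\infty$ for every stationary Gaussian signal with bounded spectrum. Lee and Sung [4, 5] later characterized the best threshold for stationary Gaussian signals. They expressed the resulting exponent as a generalized Chernoff information and found it close to optimal in a Gauss–Markov example. A different approach to an unknown Gaussian spectrum, minimax detection under the Neyman–Pearson criterion, is taken in [6, 7]. We know of no earlier sharp bound on the Bayesian ARE that is uniform over signal laws or over spectra.

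Let $E_o$ be the optimal exponent. Write $\mathrm{ARE}_{ed}$ for the efficiency of the energy detector with its best threshold, and $\mathrm{ARE}_{sq}$ for that of the simple quadratic detector. Our main result, Theorem 1, gives the exact minimum of $\mathrm{ARE}_{ed}$ over all signals and SNRs with a given $E_o>0$. It has a finite-sample form, and it implies

$$
\mathrm{ARE}_{ed}\ge 1-\frac{\log(1+4E_o)}{4E_o}.
$$

Theorem 2 shows that $\mathrm{ARE}_{ed}\to1$ for every signal whose optimal exponent is positive at some SNR. Theorem 3 identifies the least favorable stationary Gaussian signals. That one statistic can serve against all alternatives is in the spirit of Hoeffding's universal test [8], although that test uses the whole empirical distribution.

Theorems 4 and 5 give rates for Gaussian signals. For a non-white spectrum bounded above and away from zero, $1-\mathrm{ARE}_{sq}$ is of exact order $(\log\rho)^{-2}$, whereas $1-\mathrm{ARE}_{ed}$ is of exact order $\rho^{-2}$. We also replace an incorrect step in the proof in [1], and show that the convergence stated there need not be monotone.

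Section 2 collects the tools. Section 3 defines the detectors and proves the results on energy detection. Section 4 treats examples and banded detectors, and Section 5 concludes.

## 2. Preliminaries

We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, and $\mathbf T_n(g)$ for the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. The standard normal tail probability is $Q$, and

$$
h(\tau)=\tfrac12(\tau-1-\log\tau),\qquad \tau>0 .
$$

**Theorem A (Szegő's theorem for measures [10, 11]).** *Let $\boldsymbol\Sigma_n$ be the Toeplitz matrices of a finite positive measure on the circle whose absolutely continuous part is $S(\omega)d\omega/2\pi$, with $\inf S>0$. Then $\frac1n\log\det\boldsymbol\Sigma_n\to\langle\log S\rangle$.*

**Theorem B (Products of Toeplitz matrices [10, 12]).** *Let $g$ and $S$ be bounded and nonnegative, and let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $\mathbf T_n(g)\mathbf T_n(S)$. Then $\frac1n\sum_i\varphi(\lambda_i)\to\langle\varphi(gS)\rangle$ for every continuous $\varphi$ on $[0,\|g\|_\infty\|S\|_\infty]$.*

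We also use a standard one-sided form of the Gärtner–Ellis theorem [13].

**Lemma 1.** *Suppose that $\frac1n\log\mathbb Ee^{ntZ_n}\to\Lambda(t)$ for $0\le t<t_0\le\infty$. Suppose that $\Lambda$ is continuously differentiable and strictly convex, with $\Lambda'>0$ somewhere. Then both $-\frac1n\log\Pr\{Z_n\ge0\}$ and $-\frac1n\log\Pr\{Z_n>0\}$ converge to $\max_{0\le t<t_0}\{-\Lambda(t)\}$.*

*Proof:* Let $t^*$ minimize $\Lambda$. The Chernoff bound at $t^*$ gives the upper bound on the probabilities. For $t^*<t<t_0$, under the law tilted by $e^{ntZ_n}$, the Chernoff bound shows that $Z_n\to\Lambda'(t)>0$ in probability. Hence $\Pr\{Z_n>0\}\ge\exp\{n(\Lambda(t)-t\Lambda'(t)-o(1))\}$. Now let $t\downarrow t^*$ and use $t^*\Lambda'(t^*)=0$. ∎

## 3. Asymptotic Relative Efficiency

The optimal detector $\delta_o$ chooses $H_1$ when the likelihood ratio $L_n$ is at least one. The energy detector $\delta_\tau$ chooses $H_1$ when $\|\mathbf y_n\|^2\ge n\tau$. The simple quadratic detector of [1] is $\delta_{\tau_\rho}$, where

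$$
\tau_\rho=(1+1/\rho)\log(1+\rho).
$$

We have $1<\tau_\rho<1+\rho$. Since $\tau_\rho-\tau_\rho/(1+\rho)=\log(1+\rho)$, we also have

$$
h(\tau_\rho)=h\big(\tau_\rho/(1+\rho)\big).\tag{2}
$$

### 3.1 Error Exponent and ARE

For a detector $\delta$ with false alarm probability $\alpha_n$ and miss probability $\beta_n$, put

$$
E_0(\delta)=\liminf_{n\to\infty}-\tfrac1n\log\alpha_n,\qquad E_1(\delta)=\liminf_{n\to\infty}-\tfrac1n\log\beta_n .
$$

The average error probability has exponent $E(\delta)=\min\{E_0(\delta),E_1(\delta)\}$. Define

$$
E_o=E(\delta_o),\qquad E_{ed}=\sup_{\tau>0}E(\delta_\tau),\qquad E_{sq}=E(\delta_{\tau_\rho}).
$$

When $E_o>0$, the efficiencies in Chernoff's sense [9] are $\mathrm{ARE}_{ed}=E_{ed}/E_o$ and $\mathrm{ARE}_{sq}=E_{sq}/E_o$.

Put $\mathbf x=\sqrt\rho\,\mathbf s_n$. A detector that is told $\mathbf x$ has average error probability at least $\mathbb EQ(\|\mathbf x\|/2)\ge Q(\sqrt{n\rho}/2)$, so $E_o\le\rho/8$. Moreover, $E_o$ is nondecreasing in $\rho$, because scaling the data and adding fresh noise lowers the SNR.

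By Lemma 1, $E_0(\delta_\tau)=h(\tau)$ for $\tau\ge1$, and $E_0(\delta_\tau)=0$ for $\tau\le1$. The miss exponent is nonincreasing in $\tau$. A threshold that equalizes the two exponents is therefore optimal (cf. [4, 5]).

### 3.2 Arbitrary Signals

For $E>0$, define $G(E)$ by

$$
2v-\log(1+v)=8E,\qquad \hat\tau(E)=\frac{v(1+v)}{8E},\qquad G(E)=h(\hat\tau(E)),\tag{3}
$$

where $v$ is the unique positive root of the first equation. The function $G$ is continuous, and $\hat\tau(E)>1$ because $\log(1+v)>v-v^2$.

**Theorem 1.** *Consider any signal and any SNR.*

*(a) Fix $n\ge1$ and $E>0$. If some detector has both error probabilities at most $Q(\sqrt{2nE})$, then the energy detector with threshold $\hat\tau(E)$ has*

$$
\alpha_n\le e^{-nG(E)},\qquad \beta_n\le 2e^{-nG(E)} .
$$

*(b) If $E_o>0$, then*

$$
\mathrm{ARE}_{ed}\ \ge\ \frac{G(E_o)}{E_o}\ \ge\ 1-\frac{\log(1+4E_o)}{4E_o}.\tag{4}
$$

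*(c) For every $E>0$, the signal $s_i\equiv1$ at $\rho=8E$ has $E_o=E$ and $E_{ed}=G(E)$. Thus the first bound in (4) is attained at every value of $E_o$. As $E\to\infty$,*

$$
G(E)=E-\tfrac14\log E-\tfrac14+o(1).
$$

The threshold in (a) uses no information about the signal beyond the number $E$.

*Proof:* *Step 1: a fixed signal vector.* Let $\tau>1$ and $\|\mathbf x\|=r\sqrt n$. For $u\ge0$,

$$
\mathbb E e^{-u\|\mathbf x+\mathbf w\|^2/2}=(1+u)^{-n/2}\exp\Big\{-\frac{nur^2}{2(1+u)}\Big\}.
$$

Given $\mathbf x$, the miss probability of $\delta_\tau$ is therefore at most $e^{-nJ(r)}$, where

$$
2J(r)=\max_{u\ge0}\Big\{\log(1+u)+\frac{ur^2}{1+u}-u\tau\Big\}.\tag{5}
$$

Let $q(r)$ be the value of $1/(1+u)$ at the maximizer. If $1+r^2\le\tau$, then $q=1$. Otherwise $q\in(0,1)$ solves $q+q^2r^2=\tau$, and

$$
2J(r)=q-1-\log q+(1-q)^2r^2.\tag{6}
$$

The function $q(r)$ is continuous and nonincreasing. The product $rq(r)$ equals $r$ in the first case and $\sqrt{\tau-q(r)}$ in the second, so it is nondecreasing. Differentiating (5) gives $J'(r)=r-rq(r)$. Consequently

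$$
J\ \text{is nonnegative and nondecreasing, and }\ J(r)-r^2/2\ \text{is concave.}\tag{7}
$$

*Step 2: proof of (c).* From now on take $\tau=\hat\tau(E)$. For $r^2=8E$, the number $q=v/(8E)$ lies in $(0,1)$ and solves $q+q^2r^2=\tau$. By (6) and (3),

$$
2J(\sqrt{8E})-2h(\tau)=8E-2v+\log(1+v)=0.\tag{8}
$$

For $s_i\equiv1$ and $\rho=8E$, the optimal error probability is $Q(\sqrt{2nE})$, so $E_o=E$. Lemma 1 gives $E_1(\delta_\tau)=J(\sqrt{8E})$. By (8), $\tau$ equalizes the two exponents, and so $E_{ed}=G(E)$. In particular, $G(E)\le E$.

As $E\to\infty$, (3) gives $v=4E+\frac12\log(4E)+o(1)$ and $\hat\tau(E)=2E+\frac12\log(4E)+\frac12+o(1)$. Substitution in $h$ gives the expansion of $G$.

*Step 3: proof of (a).* The bound on $\alpha_n$ is the Chernoff bound. Put $b=\sqrt{2E}$, $z=b\sqrt n$ and $G=G(E)$.

By the Neyman–Pearson lemma, a detector with false alarm probability at most $Q(z)$ misses a fixed vector $\mathbf x$ with probability at least $Q(\|\mathbf x\|-z)$. This is the classical matched filter bound. Averaging over $\mathbf x$ and using the hypothesis, we obtain

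$$
\mathbb E\,Q(\|\mathbf x\|-z)\le Q(z).\tag{9}
$$

Write $y_+=\max\{y,0\}$. The function $Q(y)e^{y_+^2/2}$ is decreasing on $\mathbb R$, since for $y\ge0$ it equals $(2\pi)^{-1/2}\int_0^\infty e^{-ya-a^2/2}da$. Thus $e^{-y_+^2/2}\le e^{-z^2/2}Q(y)/Q(z)$ for $y\le z$. With $R=\|\mathbf x\|/\sqrt n$, (9) now gives

$$
\mathbb E\big[e^{-n(R-b)_+^2/2}\,\mathbf 1\{R\le2b\}\big]\le e^{-nE}.\tag{10}
$$

By (7), the function $J(r)-(r-b)^2/2$ is concave. At $r=b$ it is at least $0\ge G-E$, and at $r=2b$ it equals $G-E$ by (8). It is therefore at least $G-E$ on $[b,2b]$. Since $J\ge0$ on $[0,b]$,

$$
J(r)\ge G-E+\tfrac12(r-b)_+^2,\qquad 0\le r\le2b.
$$

For $r>2b$, we have $J(r)\ge J(2b)=G$. Together with (10), these bounds give

$$
\beta_n\le\mathbb Ee^{-nJ(R)}\le e^{-n(G-E)}e^{-nE}+e^{-nG}=2e^{-nG}.
$$

*Step 4: proof of (b).* If $0<E<E_o$, the optimal detector satisfies the hypothesis of (a) for all large $n$. Hence $E_{ed}\ge G(E)$, and we may let $E\uparrow E_o$.

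For the second inequality, let $0\le u<1$. Then $2G=2h(\tau)\ge u\tau+\log(1-u)$. Adding the lower bound for $2G=2J(\sqrt{8E})$ supplied by (5) gives

$$
4G\ge\log(1-u^2)+\frac{8Eu}{1+u}.
$$

At $u=2E/(1+2E)$, the right side is

$$
4E-\log(1+4E)+\Big[2\log\frac{1+4E}{1+2E}-\frac{4E}{1+4E}\Big].
$$

The bracket is nonnegative because $\log y\ge1-1/y$. ∎

We next let the SNR grow. The optimal exponent of a general signal may stay bounded, so (4) alone does not settle the limit.

**Theorem 2.** *Consider any signal such that $E_o(\rho)>0$ for some $\rho$.*

*(a) $\mathrm{ARE}_{ed}\to1$ as $\rho\to\infty$.*

*(b) If $2E_o(\rho)/\log\rho\to d\in(0,\infty]$, then $\mathrm{ARE}_{sq}\to\min\{1,1/d\}$.*

*Proof:* Let $0<E<E_o(\rho')$ and $z=\sqrt{2nE}$. For large $n$, (9) holds at SNR $\rho'$, and therefore $\Pr\{\sqrt{\rho'}\|\mathbf s_n\|\le z\}\le2Q(z)$. Suppose that

$$
\rho\ge\rho'\big(1+\sqrt{\tau/(2E)}\big)^2.\tag{11}
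$$

Outside the event just bounded, $\mathbf x=\sqrt\rho\,\mathbf s_n$ has norm at least $z+\sqrt{n\tau}$. A miss by $\delta_\tau$ then requires the noise component along $\mathbf x$ to be less than $-z$. Hence $\beta_n\le3Q(z)$, and $E_1(\delta_\tau)\ge E$ at SNR $\rho$.

(a) If $E_o(\rho)\to\infty$, apply (4). Otherwise $E_o(\rho)$ increases to a finite limit $E_\infty>0$. Given $0<E<E_\infty$, choose $\rho'$ with $E_o(\rho')>E$ and $\tau>1$ with $h(\tau)=E$. Condition (11) holds for all large $\rho$, and then $E_{ed}\ge E$. Thus $E_{ed}\to E_\infty$.

(b) Take $\tau=\tau_\rho$ and $\rho'=\rho/(4\tau_\rho)$. Then (11) holds whenever $E\ge1/2$. For large $\rho$, it follows that

$$
\min\{h(\tau_\rho),E_o(\rho')\}\le E_{sq}(\rho)\le\min\{h(\tau_\rho),E_o(\rho)\}.
$$

Since $2h(\tau_\rho)\sim\log\rho\sim\log\rho'$, we get $2E_{sq}/\log\rho\to\min\{1,d\}$. ∎

The threshold must be allowed to vary in (a). For any signal with $s_i=\pm1$, Step 2 above gives $E_o\ge E_{ed}=G(\rho/8)$. Then $d=\infty$ and $\mathrm{ARE}_{sq}\to0$.

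### 3.3 Gaussian Signals

From here on, a *Gaussian signal* is a zero-mean, unit-variance stationary Gaussian process whose spectral measure has a nonzero absolutely continuous part $f(\omega)d\omega/2\pi$. Thus $0<\langle f\rangle\le1$. The density may be unbounded or vanish on a set of positive measure, and a singular part is allowed. Put

$$
X=\rho f,\qquad c_t(x)=\log(1+tx)-t\log(1+x),\qquad C(t)=\langle c_t(X)\rangle .
$$

If $\boldsymbol\Sigma_n$ is the signal covariance matrix, then for $0\le t\le1$ and $u\ge0$,

$$
\mathbb E_1L_n^{-t}=\mathbb E_0L_n^{1-t}=\frac{\det(\mathbf I+\rho\boldsymbol\Sigma_n)^{t/2}}{\det(\mathbf I+t\rho\boldsymbol\Sigma_n)^{1/2}},\qquad
\mathbb E_1e^{-u\|\mathbf y_n\|^2/2}=\det\big((1+u)\mathbf I+u\rho\boldsymbol\Sigma_n\big)^{-1/2}.
$$

The function $C$ is strictly concave and vanishes at $0$ and $1$. Theorem A and Lemma 1 therefore give the following formulas, which are familiar for bounded spectra [1, 14]:

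$$
2E_o=\max_{0\le t\le1}C(t),\qquad
2E_1(\delta_\tau)=\max_{u\ge0}\big\{\langle\log(1+u(1+X))\rangle-u\tau\big\}.\tag{12}
$$

Differentiation shows that the maximizing $u$ is less than $1/\tau$.

Call a Gaussian signal *flat with bandwidth* $\mu\in(0,1]$ if $f=1/\mu$ on $|\omega|\le\pi\mu$ and $f=0$ elsewhere.

**Theorem 3.** *Consider any Gaussian signal and any SNR.*

*(a) Some flat signal, at a possibly different SNR, has the same $E_o$ and no larger $E_{ed}$.*

*(b) The efficiency satisfies*

$$
1-\mathrm{ARE}_{ed}\le\frac{\log(1+8E_o)}{16E_o^2}.\tag{13}
$$

*(c) For the flat signal with bandwidth $1/2$, the ratio of the two sides of (13) tends to one as $\rho\to\infty$.*

*Proof:* (a) The exponents in (12) depend only on the law $\nu$ of $X(\omega)$ for uniform $\omega$. We reduce $\nu$ to two atoms by the zero-counting method used in moment problems [15].

By (12), the miss exponent is continuous in $\tau$ and positive at $\tau=1$. Hence there is $\tau>1$ with $h(\tau)=E_1(\delta_\tau)=E_{ed}>0$. Let $t\in(0,1)$ and $u_1>0$ be the maximizers in (12), and set

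$$
F(\nu',u)=\int\log(1+u(1+x))\,d\nu'(x)-u\tau .
$$

The mean of an integrable random vector in $\mathbb R^3$ is a finite convex combination of its values. So there is a finitely supported law $\nu_0$ on $[0,\infty)$ with

$$
\int c_t\,d\nu_0=2E_o,\qquad F(\nu_0,u_1)=2E_{ed},\qquad \partial_uF(\nu_0,u_1)=0 .
$$

By concavity, $F(\nu_0,u)\le2E_{ed}$ for all $u\ge0$.

Choose $M$ larger than every atom of $\nu_0$. Since $c_t$ is strictly increasing, $c_t(M)>2E_o$. Let $K$ be the weakly compact convex set of laws $\nu'$ on $[0,M]$ with $\int c_t\,d\nu'\ge2E_o$. Put $u_0=\min\{1/2,\,2E_{ed}/(1+M)\}$.

On $K\times[u_0,1]$, the function $F$ is continuous, affine in $\nu'$ and concave in $u$. The minimax theorem [16] gives a saddle point $(\nu^*,u^*)$:

$$
F(\nu^*,u)\le F(\nu^*,u^*)\le F(\nu',u^*),\qquad \nu'\in K,\ u\in[u_0,1].
$$

Taking $\nu'=\nu_0$ shows that $F(\nu^*,u)\le2E_{ed}$ on $[u_0,1]$. The same bound holds on $[0,u_0]$, because $F(\nu^*,u)\le u(1+M)$. As the maximizing $u$ is less than one, the miss exponent of $\nu^*$ at threshold $\tau$ is at most $E_{ed}$.

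The law $\nu^*$ minimizes an affine functional under one linear inequality, and the point mass at $M$ satisfies that inequality strictly. There is therefore a Lagrange multiplier $\lambda\ge0$ such that $\nu^*$ is carried by the minimizers on $[0,M]$ of

$$
\chi(x)=\log(1+u^*+u^*x)-\lambda c_t(x).
$$

The derivative $\chi'(x)$ has the sign of

$$
u^*(1+x)(1+tx)-\lambda t(1-t)\,x\,(1+u^*+u^*x).
$$

This polynomial has degree at most two and is positive at zero. If $0<x_1<x_2\le M$ were both minimizers, then $\chi'$ would vanish in $(0,x_1)$, at $x_1$, and in $(x_1,x_2)$, which is impossible.

Hence $\nu^*$ puts a mass $\mu>0$ at one point $x>0$ and the rest at zero. Its optimal exponent is at least $E_o$. Decrease $x$ until that exponent equals $E_o$; this does not increase the miss exponent. The resulting law belongs to the flat signal with bandwidth $\mu$ at SNR $\mu x$. For this signal, thresholds at most $\tau$ have false alarm exponent at most $E_{ed}$, and thresholds at least $\tau$ have miss exponent at most $E_{ed}$.

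(b) By (a), we may assume that $X=x$ on a fraction $\mu$ of the frequencies and $X=0$ elsewhere. Put $T=\tau_x$, $a=1-1/T$ and $u=1/T-1/(1+x)$. Direct maximization in (12), together with (2), gives $E_o=\mu h(T)$ and

$$
2h(T)=aT+\log(1-a)=\log(1+u(1+x))-uT .
$$

Use the threshold $\tau=\mu T+(1-\mu)\log T$. The Chernoff bounds with parameters $a$ and $u$ yield

$$
\begin{aligned}
2E_0(\delta_\tau)&\ge a\tau+\log(1-a)=2E_o-(1-\mu)\frac{\log T}{T},\\
2E_1(\delta_\tau)&\ge\mu\log(1+u(1+x))-u\tau=2E_o-(1-\mu)\,u\log T .
\end{aligned}
$$

Now $u<1/T$, and $\xi=2E_o/T$ lies in $(0,\mu)$. Therefore

$$
E_o-E_{ed}\le(1-\xi)\frac{\log T}{2T}\le\frac{4\xi(1-\xi)}{16E_o}\log\Big(1+\frac{2E_o}{\xi}\Big)\le\frac{\log(1+8E_o)}{16E_o}.
$$

The last step uses $\theta\log(1+y)\le\log(1+\theta y)$ with $\theta=4\xi(1-\xi)\le1$.

(c) Let $\mu=1/2$ and $x\to\infty$, so that $4E_o=T-1-\log T$. By (b), the equalizing threshold satisfies $h(\tau)=E_o-o(1)$. Hence $T'=2\tau-1$ equals $T+\log T+O(1)$.

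Using $\log(1+u)\le u$ in (12), we get

$$
2E_{ed}\le\tfrac12\max_{u\ge0}\{\log(1+u(1+x))-uT'\}\le h\big(T'/(1+x)\big).
$$

On the other hand, $2E_o=h(T/(1+x))$ by (2). Since $T=o(x)$,

$$
E_o-E_{ed}\ge\frac14\Big[\log\frac{T'}T-\frac{T'-T}{1+x}\Big]\sim\frac{\log T}{4T}\sim\frac{\log E_o}{16E_o}.
$$

Together with (b), this proves (c). ∎

For instance, when $E_o=2$ nats per sample, the best threshold achieves an ARE above $0.72$ for every signal, and above $0.95$ for every Gaussian signal.

### 3.4 Simple Quadratic Detector

We return to the threshold $\tau_\rho$. For a Gaussian signal, define

$$
A=\langle\log(1+\rho f)\rangle,\qquad \mu=\langle\mathbf 1\{f>0\}\rangle,\qquad \gamma=-\langle\log f\rangle .
$$

By Jensen's inequality, $\gamma\in[0,\infty]$, and $\gamma=0$ only for the white signal. The proof of Proposition 1 in [1] takes $\gamma$ to be zero. The next theorem confirms the limit stated there, and shows that $\gamma$, when finite, is the coefficient of the leading loss.

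**Theorem 4.** *For every non-white Gaussian signal, $\mathrm{ARE}_{sq}\to1$ as $\rho\to\infty$, and*

$$
1-\mathrm{ARE}_{sq}\sim\frac1{\log\rho}\,\log\frac{\log\rho}{A}.\tag{14}
$$

*In particular, $1-\mathrm{ARE}_{sq}\sim\gamma/(\log\rho)^2$ if $\gamma<\infty$, and $1-\mathrm{ARE}_{sq}\sim\log(1/\mu)/\log\rho$ if $\mu<1$.*

We first prove an estimate in which the spectrum may vary with $\rho$.

**Lemma 2.** *Consider a family of Gaussian signals with $\rho\to\infty$, and put $N(t)=\langle tX/(1+tX)\rangle$. Suppose that $\liminf A/\log\rho>0$, and that there is $\mu_0>0$ with $N(\lambda/\log\rho)\to\mu_0$ for every fixed $\lambda>0$. Then $2E_o\sim A$, and with $\tau=\tau_\rho$,*

$$
2(E_o-E_{sq})=(\mu_0+o(1))\log\frac\tau A-\frac{\mu_0(1-\mu_0)+o(1)}\tau .\tag{15}
$$

*Proof:* Jensen's inequality gives $A\le\log(1+\rho)\le\tau$. Applied to (12), it also gives $E_1(\delta_\tau)\le h(\tau/(1+\rho))=h(\tau)$. Thus $E_{sq}=E_1(\delta_\tau)$.

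Put $\phi(t)=\langle\log(1+tX)\rangle$ and $V(y)=\max_{t\ge0}\{\phi(t)-ty\}$, with maximizer $t(y)$. We have $\phi'(t)=N(t)/t$. Since $N$ is monotone, its assumed convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$. Checking the sign of $\phi'(t)-y$ at $t=(\mu_0\pm\epsilon)/y$ shows that

$$
t(y)=(\mu_0+o(1))/y\quad\text{uniformly for }A\le y\le\tau .
$$

By (12), $2E_o=V(A)$. Since $A+\log t\le\phi(t)\le A$ for $0<t\le1$, we get $2E_o\sim A$. Integrating $V'(y)=-t(y)$ gives

$$
V(A)-V(\tau)=(\mu_0+o(1))\log(\tau/A).\tag{16}
$$

The substitution $t=u/(1+u)$ in (12) gives

$$
2E_{sq}=\max_{0\le t<1}\{\phi(t)-t\tau+\eta(t)\},\qquad \eta(t)=-\log(1-t)-\frac{\tau t^2}{1-t}.
$$

The function being maximized is unimodal, being concave in $u$. Also $\eta'(t)=O(1)$ for $t=O(1/\tau)$. The same sign check therefore shows that its maximizer $t_1$ is $(\mu_0+o(1))/\tau$. Finally,

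$$
\eta(t(\tau))\le2E_{sq}-V(\tau)\le\eta(t_1),
$$

and both outer terms equal $(\mu_0-\mu_0^2+o(1))/\tau$. Combining this with (16) proves (15). ∎

*Proof of Theorem 4:* Dominated convergence gives $A/\log\rho\to\mu$ and $N(\lambda/\log\rho)\to\mu$. So Lemma 2 applies with $\mu_0=\mu$. Moreover, $\tau-\log\rho\to0$, and monotone convergence gives

$$
\log\rho-A=-\langle\log(f+1/\rho)\rangle\to\gamma\in(0,\infty].
$$

If $\mu<1$, then $\log(\tau/A)\to\log(1/\mu)>0$, and the last term of (15) is negligible. If $\mu=1$, that term is $o(1/\tau)$. It is again negligible, because $\log(\tau/A)\ge(\tau-A)/\tau$.

In both cases we may replace $\log(\tau/A)$ by $\log((\log\rho)/A)$, since they differ by $o(1/\tau)$. Dividing (15) by $2E_o\sim\mu\log\rho$ gives (14). The remaining assertions follow from the limits above. ∎

## 4. Examples

### 4.1 Gauss–Markov Signal

For the correlation $a^{|k|}$ with $0<a<1$, the spectrum is $f=(1-a^2)/|1-ae^{i\omega}|^2$. Jensen's formula gives $\gamma=-\log(1-a^2)$, and hence

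$$
1-\mathrm{ARE}_{sq}\sim\frac{-\log(1-a^2)}{(\log\rho)^2}.\tag{17}
$$

### 4.2 Triangularly Correlated Signal

For the correlation $(1-|k|/M)_+$ with an integer $M\ge2$, the spectrum is $f=M^{-1}|\sum_{k=0}^{M-1}e^{ik\omega}|^2$. The polynomial is monic with all its zeros on the unit circle, so $\gamma=\log M$ and

$$
1-\mathrm{ARE}_{sq}\sim\frac{\log M}{(\log\rho)^2}.
$$

This slow decay is consistent with the loss observed in [1] at 30 dB.

### 4.3 Signal with a Two-Level Spectrum

**Proposition 1.** *There is a Gaussian signal, with spectrum bounded above and away from zero, for which $\mathrm{ARE}_{sq}$ is not a nondecreasing function of the SNR.*

*Proof:* Let $f=2-\epsilon$ on $|\omega|\le\pi/2$ and $f=\epsilon$ elsewhere. Put $\ell=\log(1/\epsilon)$, $\rho_1=1/\epsilon$ and $\rho_2=\ell^2/\epsilon$, and let $\epsilon\to0$.

At both SNRs, $A\sim\ell/2$ and $\tau_\rho\sim\ell$. Lemma 2 applies with $\mu_0=1/2$ at $\rho_1$ and with $\mu_0=1$ at $\rho_2$. It gives

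$$
1-\mathrm{ARE}_{sq}(\rho_1)\sim\frac{\log2}{\ell},\qquad 1-\mathrm{ARE}_{sq}(\rho_2)\sim\frac{2\log2}{\ell}.
$$

For small $\epsilon$, the efficiency is thus smaller at the larger SNR. ∎

### 4.4 Banded Quadratic Detector

Let $\mathcal T_m$ be the space of real cosine polynomials of degree at most $m$. A banded detector, of the type studied in [1, 2], chooses $H_1$ when $\mathbf y_n^T\mathbf T_n(g)\mathbf y_n\ge n\tau$. Here $\tau>0$, and $g\in\mathcal T_m$ is nonnegative and not identically zero. Let $E_{b,m}$ be the supremum of the exponents of these detectors, and put $\mathrm{ARE}_{b,m}=E_{b,m}/E_o$. The case $m=0$ is the energy detector with its best threshold.

The loss is governed by the inverse autocovariances $\kappa_j=\langle\cos(j\omega)/f\rangle$ of time series analysis [17].

**Theorem 5.** *Suppose that a Gaussian signal has an absolutely continuous spectrum with $0<\inf f\le\sup f<\infty$. Then, for each fixed $m\ge0$,*

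$$
\lim_{\rho\to\infty}\rho^2\,(1-\mathrm{ARE}_{b,m})=\sum_{j>m}\kappa_j^2 .
$$

*Proof:* *Step 1: a formula for the exponent.* Put $p=1/(1+X)$. Theorem B and Lemma 1 give

$$
2E_0=\max_{0\le a<1/\max g}\{a\tau+\langle\log(1-ag)\rangle\},\qquad
2E_1=\max_{u\ge0}\{\langle\log(1+ug/p)\rangle-u\tau\}.
$$

Lemma 1 applies to the first formula because $g$ is smooth, so that $\langle g/(1-ag)\rangle\to\infty$ as $a\uparrow1/\max g$.

For $0<t<1$ and $k\in\mathcal T_m$ with $0\le k<1/(1-t)$, set

$$
H(t,k)=\big\langle t\log(1-(1-t)k)+(1-t)\log(1+tk/p)\big\rangle .
$$

We claim that $2E_{b,m}=\sup H$, which is a form of the generalized Chernoff information of [5]. Note that $E_{b,m}\ge E_{ed}>0$.

Suppose that a detector has two positive exponents, with maximizers $a,u>0$. For $t=u/(a+u)$ and $k=(a+u)g$, we get $H=2tE_0+2(1-t)E_1\ge2\min\{E_0,E_1\}$.

Conversely, suppose that $H(t,k)>0$. Take $g=k$, $a=1-t$, $u=t$ and $\tau=\langle\log(1+tk/p)-\log(1-(1-t)k)\rangle$. Both expressions in braces then equal $H(t,k)$. This proves the claim.

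Now put $B=t+(1-t)p$ and $D=(1-p-k)/B$. Then

$$
1-(1-t)k=B(1+(1-t)D),\qquad p+tk=B(1-tD),\qquad C(t)=\langle\log B\rangle+(1-t)A .
$$

It follows that

$$
H(t,k)=C(t)-\langle\psi_t(D)\rangle,\tag{18}
$$

where

$$
\psi_t(y)=-t\log(1+(1-t)y)-(1-t)\log(1-ty)=t(1-t)\int_0^y\frac{v\,dv}{(1-tv)(1+(1-t)v)}.
$$

The denominator in the integral is positive and at most $1+|v|$. Hence, uniformly in $t$,

$$
\psi_t(y)\ge t(1-t)\big(|y|-\log(1+|y|)\big),\qquad
\psi_t(y)=\tfrac12t(1-t)y^2\big(1+O(|y|)\big)\ \text{ as }y\to0.\tag{19}
$$

*Step 2: high-SNR estimates.* Let $\ell=\log\rho$. Let $\Delta=2\sum_{j>m}\kappa_j^2$, which is the squared $L^2$ distance from $1/f$ to $\mathcal T_m$. Since $\rho p\to1/f$ uniformly,

$$
\min_{k\in\mathcal T_m}\langle(1-p-k)^2\rangle=(\Delta+o(1))\rho^{-2}.\tag{20}
$$

For each fixed $\lambda>0$,

$$
C(\lambda/\ell)=A-\log\ell+\log\lambda-\lambda+o(1).
$$

The function $\log\lambda-\lambda$ has a strict maximum at $1$, and $C$ is concave. Therefore any $t=t(\rho)$ with $C(t)\ge2E_o-o(1)$ satisfies $t\sim1/\ell$. For such $t$, we have $B\sim1/\ell$ uniformly in $\omega$. If also $D\to0$ uniformly, then (19) gives

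$$
\langle\psi_t(D)\rangle=(1+o(1))\,\frac\ell2\,\langle(1-p-k)^2\rangle.\tag{21}
$$

*Step 3: upper bound on the loss.* Let $t$ maximize $C$, and let $k$ be the orthogonal projection of $1-p$ on $\mathcal T_m$. Then $k=1+O(1/\rho)$ uniformly. So $k$ is admissible for large $\rho$, and $D=O(\ell/\rho)$. By (18), (20) and (21),

$$
2(E_o-E_{b,m})\le(\Delta+o(1))\frac{\ell}{2\rho^2}.\tag{22}
$$

*Step 4: lower bound on the loss.* Choose $(t,k)$ with $H(t,k)\ge2E_{b,m}-\rho^{-2}$. By (18) and (22),

$$
[2E_o-C(t)]+\langle\psi_t(D)\rangle\le2(E_o-E_{b,m})+\rho^{-2}=O(\ell/\rho^2).\tag{23}
$$

Both terms on the left are nonnegative. The bound on the first gives $t\sim1/\ell$. The bound on the second, with (19) and Jensen's inequality, then gives $\langle|D|\rangle\to0$.

Thus $1-k=p+BD$ has $L^1$ norm $o(1/\ell)$. It lies in the finite-dimensional space $\mathcal T_m$, so its uniform norm is also $o(1/\ell)$. Hence $D\to0$ uniformly, and (21) applies. Now (20) and (23) give the reverse of (22).

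Dividing by $2E_o\sim\ell$, which holds by Lemma 2, completes the proof. ∎

For the Gauss–Markov signal, $\kappa_1=-a/(1-a^2)$ and $\kappa_j=0$ for $j\ge2$. Therefore

$$
1-\mathrm{ARE}_{ed}\sim\frac{a^2}{(1-a^2)^2\rho^2}.
$$

Comparison with (17) shows that the logarithmic loss of the simple quadratic detector in this example comes from its threshold.

For the same signal, $1/f\in\mathcal T_1$ and $p=1/(\rho f)+O(\rho^{-2})$. The minimum in (20) is then $O(\rho^{-4})$ when $m=1$, and Step 3 gives $1-\mathrm{ARE}_{b,1}=O(\rho^{-4})$. This supports the numerical finding in [1] that a tridiagonal detector is nearly optimal.

## 5. Conclusions

For finite-power signals in white Gaussian noise, we have determined the smallest efficiency of the energy detector with its best threshold at each positive value of the optimal exponent. A known deterministic signal is least favorable among all signals, and flat band-limited signals are least favorable among stationary Gaussian ones. For large $E_o$, the corresponding losses in efficiency are asymptotic to $(\log E_o)/(4E_o)$ and $(\log E_o)/(16E_o^2)$. With the best threshold, the efficiency tends to one at high SNR for every signal whose optimal exponent is not identically zero. For a non-white Gaussian signal with spectrum bounded above and away from zero, optimizing the threshold improves the rate of convergence from $(\log\rho)^{-2}$ to $\rho^{-2}$.
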